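# A Probabilistic Comparison of Column-Generation Bounds for Pickup and Delivery with Minimum and Maximum Ride Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Gschwind (2014) compared four column-generation approaches to pickup and delivery with time windows and ride-time constraints. Their subproblems enforce neither ride-time limit, only the minimum, only the maximum, or both. We determine the expected bounds of all four formulations, and the expected optimum, up to absolute constant factors in a random model patterned on his test instances. Requests are uniform in the unit square, demands are one, and the fleet is unrestricted. Pickup windows have width $w\ge1$, and on average $\nu\ge 1$ requests are released per window length. A request with direct travel time $t$ must ride between $(\beta-\varepsilon)t$ and $\beta t$, where $\beta$ is uniform on $[2,3]$ and $0\le\varepsilon\le 1/2$.

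Minimum ride times alone improve the expected bound by at most a constant factor. Maximum ride times improve it by a factor $O(\min\{w^{1/3},\nu^{1/6}\})$, and adding minimum ride times gains a further $O(\min\{\varepsilon^{-1/3},\nu^{1/12}\})$. Both orders are attained when the capacity is at least $\nu$. Once such a gain exceeds a sufficiently large constant, the cuts and branching rules of the original algorithms cannot make up for it efficiently. For suitable fixed parameters and $n$ requests, with high probability every relaxed approach needs $2^{\Omega(n)}$ nodes to reach the root bound of the fully integrated one.

*Key words:* pickup and delivery, ride-time constraints, column generation, probabilistic analysis, lower bounds, branch-and-cut-and-price

## 1. Introduction

In the *Vehicle Routing Problem with Time Windows and Temporal Synchronized Pickup and Delivery* (VRPTWTSPD), the time between the pickup and the delivery of each request is bounded from below and from above. Without the lower limits, it is the *Dial-a-Ride Problem* (DARP). A column-generation algorithm can enforce each type of limit in its subproblem, or it can leave that type to cutting planes in the master program.

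Gschwind (2014) implemented all four combinations. With neither limit, the minimum, the maximum, and both in the subproblem, his algorithms solved 540, 552, 652, and 653 of 672 instances. The average root gaps were 0.33%, 0.29%, 0.17%, and 0.12%. These figures suggest that minimum ride times can be left to the master program at little loss. We ask how large the gain from each integration can become on instances of this kind, and whether cutting and branching can replace it.

Related work supplies labeling algorithms (Gschwind and Irnich, 2015), feasibility tests (Gschwind, 2019), and valid inequalities (Golak and Schulz, 2026). We are not aware of an earlier asymptotic separation of the four bounds.

Probabilistic analysis of routing goes back to Beardwood *et al.* (1959). Stein (1978) obtained the order $\sqrt n$ for uncapacitated pickup and delivery without time constraints. Bramel and Simchi-Levi (1997) proved that the set-covering bound is asymptotically tight in a random model of vehicle routing with time windows. Scaling laws for ride pooling have been studied through data and approximate models (Tachet *et al.*, 2017; Zech *et al.*, 2022).

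The closest results concern the random Euclidean traveling salesman problem. Frieze and Pegden (2017) separated its optimum from the Held–Karp bound and deduced a lower bound of $e^{\Omega(n/\log^6 n)}$ for branch-and-bound. Pegden and Sevekari (2020) extended the separation to comb inequalities of bounded size. There, the relaxations lose a constant factor. Here, they have different growth exponents.

This paper makes three contributions, all for the random model of Section 2. First, we give the order of each of the four bounds for all densities, capacities, window widths, and ride-time slacks that the model allows. Second, we show that the fully integrated bound has the order of the optimum, so that no other relaxation improves its expectation by more than a constant factor. Third, we limit what the relaxed approaches can gain from branching and from a class of cuts that contains all those used by Gschwind (2014). In one parameter setting, the four bounds grow as
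$$n^{1/2},\qquad n^{1/2},\qquad n^{2/3},\qquad n^{3/4}.$$
Thus, minimum ride times leave the order unchanged on their own, but they raise it once maximum ride times are present.

Several of our tools are standard. Counting discretized curves is used, e.g., by Arias-Castro *et al.* (2005), and the capacity bound follows Haimovich and Rinnooy Kan (1985). Olsen (2016) groups requests by both endpoints. We also adapt the analysis of linear probing (see Knuth, 1998) and the adversary argument of Pudlák and Impagliazzo (2000).

Section 2 introduces the model. Section 3 treats the linear relaxations, and Section 4 adds cuts and branching. Section 5 compares the approaches, and Section 6 closes with open questions. All proofs are in the Appendix.

## 2. Problem definition and column-generation formulations

### 2.1. Random instances of the VRPTWTSPD

Request $i\in P=\{1,\dots,n\}$ has pickup node $i$ and delivery node $i+n$. These $2n$ nodes are the *customer nodes*. Routes lead from depot node $0$ to depot node $2n+1$ in the complete graph. Costs and travel times are Euclidean distances, demands are one, service durations are zero, and waiting is allowed everywhere. The depot lies at the center of the unit square and has no time window. There are $n$ vehicles of integer capacity $C\ge1$, and vehicles may stay unused.

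The remaining parameters are a window width $w\ge1$, a slack $\varepsilon\in[0,1/2]$, and an integer $J$ with $1\le J\le n$. We call $\nu=n/J$ the *density*. For each request, we independently draw

- a pickup location $p_i$ and a delivery location $q_i$, uniform in $[0,1]^2$,
- a release time $a_i$, uniform in $[0,Jw)$, and
- a factor $\beta_i$, uniform in $[2,3]$.

With $t_i=|p_i-q_i|$, the minimum and maximum ride times are
$$\underline L_i=(\beta_i-\varepsilon)t_i,\qquad \overline L_i=\beta_it_i .$$
The pickup window is $[a_i,a_i+w]$, and the delivery window is $[a_i+\underline L_i,\;a_i+w+\overline L_i]$. These windows are already tightened: each time in them is used by some feasible schedule that serves $i$ alone.

A route is *feasible* if it respects pairing, precedence, and capacity, and has a schedule satisfying the windows and both ride-time limits. We write $\mathit{OPT}$ for the minimum cost of feasible routes that serve every request once.

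### 2.2. Column-generation formulations

We use the names of Gschwind (2014) for the four formulations in Table 1 and call the first three *relaxed*. For a formulation $F$, let $\Omega_F$ be the set of nonempty routes that are feasible when only the marked ride-time limits are imposed. Let $c_r$ be the cost of route $r$, and let $a_{ir}$ count how often it serves request $i$. The linear relaxation has the value
$$z_F=\min\Big\{\sum_{r\in\Omega_F}c_r\lambda_r:\ \sum_{r\in\Omega_F}a_{ir}\lambda_r=1\ \ \forall i\in P,\ \ \lambda\ge0\Big\}.\tag{1}$$
As in the original algorithms, a route may pick up a request again after delivering it. All results also hold for elementary routes, because our lower bounds allow repetitions and our constructions do not use them.

| $F$ | min. ride times | max. ride times | $s_F$ |
|---|:-:|:-:|---|
| $\mathit{IMP\text{-}I}$ | | | $C^{-1}+\nu^{-1/2}+(\nu w)^{-1/3}+(\nu C)^{-1/4}$ |
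| $\mathit{IMP\text{-}I}_{min}$ | • | | $C^{-1}+\nu^{-1/2}+(\nu w)^{-1/3}+(\nu C)^{-1/4}$ |
| $\mathit{IMP\text{-}I}^{max}$ | | • | $C^{-1}+\nu^{-1/3}$ |
| $\mathit{IMP}^{max}_{min}$ | • | • | $C^{-1}+\min\{(\nu\varepsilon)^{-1/3},\nu^{-1/4}\}$ |

Table 1: Constraints in the subproblem and order $s_F$ of the bound per request. For $\varepsilon=0$, the minimum equals $\nu^{-1/4}$.

Constants hidden in $O$, $\Omega$, and $\Theta$ are absolute unless stated otherwise.

## 3. Column-generation bounds

**Proposition 1.** *In the model of Section 2.1, $\mathbb E\,z_F=\Theta(ns_F)$ for each of the four formulations. Moreover, $\mathbb E\,\mathit{OPT}=\Theta(ns_F)$ for $F=\mathit{IMP}^{max}_{min}$.*

An informal calculation explains the exponents. Suppose that stops are about $s$ apart and that the subproblem confines each ride time to an interval of length $W$. There are about $\nu s^2$ candidates for the next pickup. A candidate is useful if its delivery lies within distance $s$ of one of about $1+W/s$ later stops. This gives $\nu s^4(1+W/s)\approx1$, where $W$ is of order $w$, $w$, $1$, and $\varepsilon$ in the four formulations. The following lemmas provide the actual argument.

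### 3.1. Lower bounds

Call request $i$ *long* if $t_i\ge1/4$. For $u=0,\dots,J-1$, *block* $u$ consists of the requests with $a_i\in[uw,(u+1)w)$. Since $\overline L_i\le3\sqrt2<5$, all services of block $u$ take place during $[uw,(u+7)w]$. For a scheduled route, let $\Lambda_u$ be the distance driven during this period. Let $Y_u$ be the number of times it serves a long request of block $u$, counting repetitions.

**Lemma 1.** *There is an absolute constant $c$ such that each block $u$ has the following property with probability at least $49/50$. For every $F$ and every route in $\Omega_F$, with any schedule admissible for $F$, we have $s_FY_u\le c\Lambda_u$.*

### 3.2. Solutions with minimum and maximum ride times

Put $\kappa=1/1000$. Request $i$ has *scale* $\rho\in\{1,1/2,1/4,\dots\}$ if $\rho<t_i\le2\rho$. For each scale, divide the square into cells of side $\kappa\rho$. Also divide $[2,3]$ into intervals of length $\kappa$, and $[0,Jw)$ into intervals of length $\kappa w$. A *class* consists of the requests that agree in their scale, in the cells of $p_i$ and $q_i$, and in the intervals of $\beta_i$ and $a_i$. Within a class,
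$$|p_i-p_j|\le2\kappa\rho,\qquad|q_i-q_j|\le2\kappa\rho,\qquad|\overline L_i-\overline L_j|\le14\kappa\rho.\tag{2}$$
In sums over classes, $m$ denotes the size of a class and $\rho$ its scale.

**Lemma 2.** *For $\gamma\in\{2/3,3/4\}$,*
$$\mathbb E\sum_{\text{classes}}m^\gamma=O(n\nu^{\gamma-1}),\qquad \mathbb E\sum_{\text{classes}}\big(\min\{m,1\}+\rho\sqrt m\big)=O(n\nu^{-1/2}).$$

The next lemma lets us schedule pickups and deliveries as if two different vehicles served them.

**Lemma 3.** *Consider at most $C$ requests of one class, and times $\sigma_i,\tau_i$ such that, for all $i,j$,*
$$|\sigma_i-\sigma_j|\ge|p_i-p_j|,\qquad|\tau_i-\tau_j|\ge|q_i-q_j|,\qquad\underline L_i\le\tau_i-\sigma_i\le\overline L_i.\tag{3}$$
*If the $\tau_i$ lie in an interval of length $\rho/4$, then visiting the pickups in the order of $\sigma$ and then the deliveries in the order of $\tau$ is feasible. In particular, any $\min\{4,C\}$ or fewer requests of a class can be picked up in any order and then delivered in the same order.*

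To satisfy (3), we visit the deliveries along a short path. For small $\varepsilon$, this nearly fixes the pickup times, and some of them collide. We resolve collisions by delaying deliveries, just as linear probing resolves collisions in a hash table. The expected total delay is small.

**Lemma 4.** *Condition on all locations and class memberships. A class of $m\ge1$ requests can be served by feasible routes of expected cost $O(m/C+\min\{m^{2/3}\varepsilon^{-1/3},m^{3/4}\})$.*

### 3.3. Solutions with relaxed ride times

For a relaxed formulation $F$, define $\Phi_F=\sum_{\text{classes}}\varphi_F$, where
$$\varphi_F=\begin{cases}m/C+m^{2/3}&\text{for }\mathit{IMP\text{-}I}^{max},\\ m/C+\min\{m,1\}+\rho\sqrt m+m^{2/3}w^{-1/3}+m^{3/4}C^{-1/4}&\text{otherwise.}\end{cases}$$
By Lemma 2, $\mathbb E\,\Phi_F=O(ns_F)$.

**Lemma 5.** *Let $F$ be relaxed. Every set of requests can be partitioned into groups $G$, each with at most $C$ requests from one class, for which there are numbers $\xi_G\ge0$ with these properties:*

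1. *The pickups of $G$ lie on a path of length at most $\xi_G$, and so do its deliveries.*
2. *A route on a subset of $G$ belongs to $\Omega_F$ if it visits all its pickups first, and its pickup part and delivery part each have length at most $\xi_G+8\kappa\rho$.*
3. *$\sum_G(1+\xi_G)=O(\Phi_F)$.*

## 4. Branch-and-cut-and-price algorithms

The algorithms strengthen (1) by preprocessing, cutting, and branching. Let $x$ be the arc flow induced by $\lambda$. For a node set $S$, let $A(S)$ and $\delta^+(S)$ be the arcs within $S$ and leaving $S$. A node sequence is *infeasible* if no elementary feasible route visits it consecutively. An inequality is *valid* if all feasible integer solutions satisfy it.

*Preprocessing.* All infeasible arcs are removed.

*Cutting planes.* For an integer $h\ge2$, the *cuts of order $h$* are the following.

- **(C1)** All linear inequalities satisfied by every integer solution of (1).
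- **(C2)** All valid inequalities $\sum_{e\in A(S)}\alpha_ex_e\le\alpha_0$ with $\alpha_e\ge0$, where $S$ consists of at most $2h$ customer nodes.
- **(C3)** All valid $k$-path inequalities $x(\delta^+(S))\ge k$ with $k\le h$, for sets $S$ of customer nodes of any size (Kohl *et al.*, 1999).
- **(C4)** For infeasible sequences $(v_1,\dots,v_l)$ of distinct customer nodes, the tournament inequalities $\sum_{i<j}x_{v_iv_j}\le l-2$ (Ascheuer *et al.*, 2000). Also, whenever valid, $\sum_{j<l}x_{v_jv_{j+1}}\le l-3$ (Cordeau, 2006).
- **(C5)** The fork inequalities below and their mirror images (Ropke *et al.*, 2007).

A fork consists of distinct customer nodes $v_1,\dots,v_l$ and node sets $S,T_1,\dots,T_l$ with $v_{j+1}\notin T_j$. Every sequence $(v,v_1,\dots,v_j,v')$ with $v\in S$ and $v'\in T_j$ must be infeasible. Its inequality is
$$\sum_{v\in S}x_{vv_1}+\sum_{j<l}x_{v_jv_{j+1}}+\sum_{j\le l}\sum_{v'\in T_j}x_{v_jv'}\le l.\tag{4}$$

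Infeasible-path constraints with at least two arcs are special forks, and rounded capacity inequalities belong to (C1). Hence, order 2 already covers all cuts of Gschwind (2014). We allow exact separation and paths of any length.

All these cuts can be satisfied by distributing each group of Lemma 5 at random over $O(h^2)$ vehicles.

**Lemma 6.** *Let $F$ be relaxed and $h\ge2$. For every set $R$ of requests, there is a fractional solution $\lambda^R$ of (1), restricted to $R$, with these properties:*

1. *Its cost and its number of vehicles are $O(h^2\Phi_F)$.*
2. *Together with any partition of the other requests into feasible routes, it uses no infeasible arc and satisfies all cuts of order $h$.*
3. *Each $i\in R$ is served alone, or $(0,i,j,i+n,j+n,2n+1)$ is feasible for some $j\in R\setminus\{i\}$.*

*Branching strategy.* We allow the two rules of Gschwind (2014) in any order. One branches on the number of vehicles $\sum_r\lambda_r$. The other imposes $x(\delta^+(S))\le1$ or $x(\delta^+(S))\ge2$ for a set $S$ of two customer nodes.

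The bound of a tree is the smallest LP value at its leaves, with all cuts of order $h$ present. Let $z_F(h,M)$ be the best bound of any tree with at most $M$ leaves. The tree may depend arbitrarily on the instance. Clearly, $z_F\le z_F(h,M)\le\mathit{OPT}$.

**Proposition 2.** *In the model of Section 2.1, every relaxed formulation satisfies $z_F(h,M)=O(h^2\Phi_F+\log M)$ for all $h\ge2$ and $M\ge1$. In particular,*
$$\mathbb E\,z_F(h,M)=O(h^2ns_F+\log M).$$

**Proposition 3.** *For each $h\ge2$, there is $c_h>0$ with the following property in the model of Section 2.1. Let $F$ be relaxed, let $F'\in\{\mathit{IMP\text{-}I}^{max},\mathit{IMP}^{max}_{min}\}$, and suppose that $s_F\le c_hs_{F'}$. With probability at least $1-2\exp(-c_hn^{1/3})$,*
$$z_F(h,M)\ge z_{F'}\quad\text{implies}\quad M\ge2^{c_hns_{F'}}.$$

Here, $z_{F'}$ is the root bound of the stronger formulation before any cut is added.

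## 5. Comparison of the approaches

Table 2 lists the ratios that follow from Proposition 1. By Proposition 2, their orders do not change when all cuts of a fixed order are added.

| From | To | Ratio of expected values |
|---|---|---|
| $\mathit{IMP\text{-}I}$ | $\mathit{IMP\text{-}I}_{min}$ | $\Theta(1)$ |
| $\mathit{IMP\text{-}I}$ | $\mathit{IMP\text{-}I}^{max}$ | $\Theta(\min\{w^{1/3},\nu^{1/6}\})$ |
| $\mathit{IMP\text{-}I}^{max}$ | $\mathit{IMP}^{max}_{min}$ | $\Theta(\min\{\varepsilon^{-1/3},\nu^{1/12}\})$ |
| $\mathit{IMP}^{max}_{min}$ | $\mathit{OPT}$ | $\Theta(1)$ |

Table 2: Gains for $C\ge\nu$. For smaller $C$, the entries remain valid as upper bounds.

*Fixed slack.* If $\varepsilon$ is bounded away from zero, the formulations form two pairs of equal order, distinguished by the maximum ride times. This is the grouping seen in the experiments of Gschwind (2014). The two stronger formulations separate when the slack is small and both density and capacity are large.

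*Growing density.* For $J=1$, $C=n$, $w=\sqrt n$, and $\varepsilon=0$, the four bounds have orders $n^{1/2}$, $n^{1/2}$, $n^{2/3}$, and $n^{3/4}$. With polynomially many nodes, $\mathit{IMP\text{-}I}^{max}$ needs cuts of order $\Omega(n^{1/24})$ to match the expected root bound of $\mathit{IMP}^{max}_{min}$.

*Growing horizon.* Fix $h$ and a sufficiently large integer $\nu$. Put $C=w=\nu$ and $\varepsilon=\nu^{-1/4}$, and let $n=\nu J$ grow. Proposition 3 then applies with all $s_F$ constant. With high probability, each relaxed approach needs $2^{\Omega(n)}$ nodes to reach the root bound of $\mathit{IMP}^{max}_{min}$. The first two also need $2^{\Omega(n)}$ nodes to reach that of $\mathit{IMP\text{-}I}^{max}$. The constants in these exponents depend on $h$ and $\nu$.

*Limitations.* Our constants are large, so the results do not predict gaps on the published instances, which have at most 96 requests and small capacities. Those instances also have limited fleets and draw the two ride-time factors separately. Finally, we bound LP values and tree sizes, not the time spent in the subproblems.

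## 6. Conclusion

In the random model studied here, the gain from integrating a ride-time limit is governed by how much it shortens the interval of ride times that the subproblem admits. With ample capacity, the bound grows as the cube root of that reduction, between limits set by the density. When the gain is large, cuts of fixed order and the usual branching rules cannot recover it with a small tree. It remains open to determine the leading constants and to treat windows much shorter than a typical ride.

## Appendix

### A. Proofs

We use three published facts.

- Any $k\ge1$ points in a square of side $y$ lie on a path of length at most $(\sqrt{2k}+7/4)y\le4y\sqrt k$ (Few, 1955).
- A binomial variable $X$ satisfies $\Pr(X\ge y)\le2^{-y}$ for $y\ge6\,\mathbb EX$ (Mitzenmacher and Upfal, 2005, Theorem 4.4).
- Suppose that changing one of $n$ independent arguments changes a function by at most $c$. Then a deviation of at least $y$ from its mean, in a given direction, has probability at most $\exp(-2y^2/(nc^2))$ (McDiarmid, 1989).

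Deleting a request from a route preserves all constraints and does not increase its cost. An elementary route with at most two requests costs less than 8.

We also use the following *subdivision with parameters $(f,g,k)$* of $m$ requests from one class. Split their pickup cell into $f^2$ equal squares and their delivery cell into $g^2$ equal squares. For each pair of squares, form groups of $\max\{1,\lfloor k\rfloor\}$ requests and at most one smaller group. This gives at most $f^2g^2+2m/k$ groups.

**Proof of Lemma 1:** Write $Y=Y_u$ and $\Lambda=\Lambda_u$. A *service* is one of the rides counted by $Y$, and its *length* is the distance driven during it. Every length is at least $1/4$, so we may assume $\Lambda\ge1/4$. The lengths sum to at most $C\Lambda$. Hence,
$$Y\le4C\Lambda.\tag{5}$$

*Corridors.* Let $g,H\ge1$ be integers, and divide the square into $g^2$ equal cells. A *$(g,H)$-corridor* is a sequence $Q_0,\dots,Q_{gH-1}$ of closed $3\times3$ arrays of cells in which consecutive central cells coincide or touch. Each $Q_j$ has area at most $9/g^2$, and there are at most $g^29^{gH}\le2^{6gH}$ corridors. Every curve on $[0,H]$ with speed at most one has a corridor such that the curve stays in $Q_j$ during $[j/g,(j+1)/g]$.

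We define three rules by which a corridor *catches* requests. Each depends only on the corridor and on $(p_i,q_i,\beta_i)$. The number of caught requests of block $u$ is therefore binomial. In each case, its mean will be at most $\alpha gH$ for an absolute constant $\alpha\ge3$. By a union bound, no corridor catches more than $6\alpha gH$ requests, except with probability at most
$$2^{6gH-6\alpha gH}\le2^{-12H}.$$
We use $H=1$, then $H=2,4,8,\dots$, and finally $H=6$. The failure probabilities sum to less than $1/50$. Assume that no failure occurs.

*First rule.* Let $g=\lceil\sqrt\nu\rceil$ and $H=1$. Catch $i$ if $p_i\in\bigcup_jQ_j$. The mean is at most $9\nu/g\le9g$.

Parametrize the part of the route in $[uw,(u+7)w]$ by distance, and cut it into $\lceil\Lambda\rceil\le4\Lambda$ pieces of length at most one. A long request is picked up at most three times in a piece. Thus,
$$Y=O(\nu^{1/2}\Lambda).\tag{6}$$

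*Second rule.* For $d=1,2,4,\dots$, let $g=\lceil(\nu d)^{1/3}\rceil$ and $H=2d$. Catch $i$ if both $p_i$ and $q_i$ lie in $\bigcup_jQ_j$. The mean is at most $\nu(18d/g)^2\le324dg$.

Assign each service to the smallest $d$ that is at least its length. Its length is then at least $d/4$, so only values $d\le4\Lambda$ occur. In the distance parametrization, the service lies in one of the $\lceil\Lambda/d\rceil\le4\Lambda/d$ pieces $[jd,(j+2)d]$. The services of one request do not overlap, so each request has at most eight such services in a piece. Thus, $O(g\Lambda)$ services are assigned to $d$. Summing over $d\le2\ell$ gives, for every $\ell\ge1$,
$$\#\{\text{services of length at most }\ell\}=O((\nu\ell)^{1/3}\Lambda).\tag{7}$$

*Third rule.* Let $g=\lceil\nu^{1/4}+(\nu\varepsilon)^{1/3}\rceil$ and $H=6$. Catch a long request $i$ if, for some $j,l$,
$$p_i\in Q_j,\qquad q_i\in Q_l,\qquad\Big|\beta_i-\frac{l-j}{gt_i}\Big|\le\varepsilon+\frac4g.$$
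Since $\beta_i$ is independent of the locations, the mean is at most
$$\nu(6g)^2(9/g^2)^2\cdot2(\varepsilon+4/g)=O(\nu\varepsilon/g^2+\nu/g^3)=O(g).$$

Suppose that the schedule respects both ride-time limits, and parametrize the route by time. A service starting in $[\theta,\theta+1)$, with $\theta$ an integer, ends before $\theta+6$. Its ride time is within $1/g$ of $(l-j)/g$, where $j$ and $l$ index the subintervals containing its endpoints. Its request is therefore caught by the corridor of the route on $[\theta,\theta+6]$.

A long request starts at most two services in $[\theta,\theta+1)$, so $O(g)$ services start there. Choose one service for every $\theta$ that has one. At most six chosen services overlap at any time, so at most $24\Lambda$ are chosen. Hence,
$$Y=O\big((\nu^{1/4}+(\nu\varepsilon)^{1/3})\Lambda\big).\tag{8}$$

*Combining the estimates.* It suffices to prove $sY=O(\Lambda)$ for each summand $s$ of $s_F$. Inequality (5) covers $C^{-1}$. For $\mathit{IMP}^{max}_{min}$, use (8). For $\mathit{IMP\text{-}I}^{max}$, every service has length at most 5, so use (7) with $\ell=5$.

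For the other two formulations, (6) covers $\nu^{-1/2}$, and (7) with $\ell=7w$ covers $(\nu w)^{-1/3}$. If $C^3<\nu$, then $(\nu C)^{-1/4}<C^{-1}$ and (5) suffices. Otherwise, let $\ell=(C^3/\nu)^{1/4}\ge1$. At most $C\Lambda/\ell$ services are longer than $\ell$. Since $C/\ell=(\nu\ell)^{1/3}=(\nu C)^{1/4}$, estimate (7) completes the proof. □

**Proof of Lemma 2:** At scale $\rho$, there are $O(\rho^{-2})$ pickup cells and $O(1)$ possible delivery cells for each. Thus, there are $O(J\rho^{-2})$ classes, each with $\mathbb Em\le\nu\rho^4$. By Jensen's inequality, the first sum has expectation $O(J\nu^\gamma\sum_\rho\rho^{4\gamma-2})=O(J\nu^\gamma)$. The second has expectation
$$O\Big(J\sum_\rho\big(\min\{\rho^{-2},\nu\rho^2\}+\rho\sqrt\nu\big)\Big)=O(J\sqrt\nu).$$
Now substitute $J=n/\nu$. □

**Proof of Lemma 3:** For all $i,j$,
$$\tau_j-\sigma_i\ge\underline L_i-\rho/4\ge t_i+\rho/4\ge|p_i-q_j|.$$
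Together with (3), this shows that the times are consistent along the route. By (2), the $\sigma_i$ span at most $\rho/4+14\kappa\rho+\sqrt2/2<0.98$. The pickup windows of a class share an interval of length at least $(1-\kappa)w>0.98$. Shift all times so that the pickups fall into this interval. The delivery windows then hold because the ride-time limits do.

For the last statement, number the requests in the desired order, and set $\tau_j=20\kappa\rho j$ and $\sigma_j=\tau_j-\overline L_j$. By (2), $\sigma_{j+1}-\sigma_j\ge6\kappa\rho$, so (3) holds. The $\tau_j$ span at most $60\kappa\rho\le\rho/4$. □

**Proof of Lemma 4:** Under the conditioning, the $\overline L_j$ are independent and uniform on intervals of length $\kappa t_j\ge\kappa\rho$. Put
$$\eta=\max\{\varepsilon,m^{-1/4}\},\qquad k=(m\eta)^{1/3},\qquad b=\lfloor\eta k\rfloor,\qquad\Delta=4\kappa\rho\eta.$$
Then $\eta\le1$ and $1\le b\le\eta k\le2b$. Moreover, $b\ge2$ implies $\eta=\varepsilon$.

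Subdivide the class with parameters $(\lceil\sqrt{k/\eta}\rceil,\lceil\sqrt k\rceil,\kappa k)$. Since $k^2/\eta=m/k$, the number of groups is
$$O(m/k)=O(\min\{m^{2/3}\varepsilon^{-1/3},m^{3/4}\}).$$
It suffices to serve each group $G$ at expected cost $O(1+|G|/C)$. This is trivial for a single request, so assume $2\le|G|\le\kappa k$.

By Few's bound, the deliveries of $G$ lie on a path of length at most $4\kappa\rho$. Number the requests along this path. Any $b$ or fewer pickups lie on a path of length at most $4\kappa\rho\sqrt{b\eta/k}\le\Delta$. Any two pickups are at distance at most $\sqrt2\kappa\rho\sqrt{\eta/k}\le\Delta$.

*Delivery times.* Divide the time axis into *slots* of length $\Delta$, each able to hold $b$ requests. Process the requests in order. Put $\tau'_1=0$ and $\tau'_j=\tau_{j-1}+|q_{j-1}-q_j|$ for $j>1$. The *home* of $j$ is the slot containing $\tau'_j-\overline L_j$. Place $j$ in the first slot at or after its home that is not full. If this is $y_j$ slots later, set $\tau_j=\tau'_j+y_j\Delta$. Then $\tau_j-\overline L_j$ lies in the slot holding $j$.

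Given $\beta_1,\dots,\beta_{j-1}$, any particular slot is the home of $j$ with probability at most $\Delta/(\kappa\rho)=4\eta$. If $y_j>0$, the home of $j$ lies in a maximal run of $\ell\ge y_j$ slots that are full when $j$ is processed. The $\ell b$ requests held there have their homes in the run, because the preceding slot is not full.

Fix a set of $\ell b$ earlier requests and expose the homes in order. Each of these requests after the first, and also $j$, must have its home in one of the $2\ell-1$ slots centered at the first home. A run of length $\ell$ therefore has probability at most
$$\binom{|G|}{\ell b}(8\ell\eta)^{\ell b}\le\Big(\frac{8e\kappa k\eta}{b}\Big)^{\ell b}\le(16e\kappa)^{\ell b}\le4^{-\ell b}.$$
Thus, $\mathbb Ey_j\le\sum_{\ell\ge1}\ell4^{-\ell b}\le1/b$, and
$$\mathbb E\,\tau_{|G|}\le4\kappa\rho+\kappa k\Delta/b\le\rho/4.$$

*Pickup times.* If $b=1$, put $\sigma_j=\tau_j-\overline L_j$. If $b\ge2$, visit the pickups held by each slot during the next slot, along a path of length at most $\Delta$. Each ride time then falls short of $\overline L_j$ by an amount between $0$ and $2\Delta=8\kappa\rho\varepsilon\le\varepsilon t_j$. In both cases, pickups from different slots of the same parity are at least $\Delta$ apart in time. Hence, (3) holds within each parity.

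Split $G$ by parity, then by intervals of length $\rho/4$ for $\tau_j$, and finally by capacity. This gives at most $2(1+4\tau_{|G|}/\rho)+|G|/C$ sets. By Lemma 3, each forms a feasible route. Its customer visits span $O(1)$ time, so it costs $O(1)$. □

**Proof of Lemma 5:** Routes for $\mathit{IMP\text{-}I}_{min}$ are also routes for $\mathit{IMP\text{-}I}$, so two cases suffice. Suppose that the given set has $m\ge1$ requests in a class. Put
$$k=\begin{cases}\min\{C,m^{1/3}\}&\text{for }\mathit{IMP\text{-}I}^{max},\\ \min\{C,m,(mw^4)^{1/3}\}&\text{for }\mathit{IMP\text{-}I}_{min}.\end{cases}$$
Subdivide with parameters $(f,f,k)$, where $f=\lceil(m/k)^{1/4}\rceil$. There are $O(m/k)$ groups. By Few's bound, property 1 holds with $\xi_G=4\kappa\rho k^{3/4}m^{-1/4}$.

The class contributes $O(m/k+\rho m^{3/4}k^{-1/4})$ to the sum in property 3. In the first case, this is $O(m/k)=O(m/C+m^{2/3})$. In the second, substituting the three possible values of $k$ gives $O(\varphi_F)$. As $\varphi_F$ is nondecreasing in $m$, property 3 follows.

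For property 2, put $\xi=\xi_G+8\kappa\rho$. Then $\xi\le12\kappa\rho$ in the first case, and $\xi\le12\kappa w$ in both. Let $L^-$ and $L^+$ be the smallest and largest $\overline L_i$ in $G$. Let $\theta$ be $w/2$ plus the left end of the class's release interval. Schedule the pickups within $[\theta,\theta+\xi]$.

- For $\mathit{IMP\text{-}I}^{max}$, schedule the deliveries within $[\theta+L^--\xi,\theta+L^-]$. All ride times are at most $L^-$.
- For $\mathit{IMP\text{-}I}_{min}$, schedule them within $[\theta+L^++\xi,\theta+L^++2\xi]$. All ride times are at least $L^+$.

The gap between the two parts is at least $L^--24\kappa\rho$. This is enough for the connecting arc: every $i\in G$ has $\overline L_i\ge t_i+\rho$, while the arc has length at most $t_i+4\kappa\rho$.

Each pickup occurs between $a_i+w/4$ and $a_i+3w/4$. Each ride time differs from $\overline L_i$ by at most $2\xi+14\kappa\rho\le w/4$. Thus, all windows hold. □

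**Proof of Proposition 1:** Call a block *regular* if it has the property in Lemma 1, and let $X_u$ count the long requests of block $u$. A request is long with probability at least $1-\pi/16>0.8$. Hence, $\mathbb EX_u\ge0.8\nu$ and $\mathbb EX_u^2\le2\nu^2$. By the Cauchy–Schwarz inequality, irregular outcomes contribute at most $\sqrt{2/50}\,\nu=0.2\nu$ to $\mathbb EX_u$. The number $X$ of long requests in regular blocks therefore has mean at least $0.6n$.

Every route satisfies $\sum_u\Lambda_u\le7c_r$. A route in $\Omega_F$ thus serves these requests at most $7c\,c_r/s_F$ times in total. Summing their equations in (1) gives $z_F\ge s_FX/(7c)$, which proves the lower bounds.

Lemmas 2 and 4 give the upper bound on $\mathbb E\,\mathit{OPT}$, and hence that for $\mathit{IMP}^{max}_{min}$. For the relaxed formulations, use one route for each group of Lemma 5. □

**Proof of Lemma 6:** Let $B=2h^2\ge8$, and partition $R$ as in Lemma 5. In groups with fewer than $4B$ requests, serve every request alone. Call the other groups *large*.

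Partition a large group into sets $Z_1,\dots,Z_4$ of size $B$ and a remainder $Z_5$. List the pickups of $Z_1,\dots,Z_5$, followed by the deliveries of $Z_1,\dots,Z_5$. Within $Z_5$, follow the two paths of Lemma 5.

Color the requests with $B$ colors. Use a uniform random bijection on each of $Z_1,\dots,Z_4$ and a uniform color for each request of $Z_5$, all independently. Each color defines a route that visits its nodes in list order. By (2) and Lemma 5, this route belongs to $\Omega_F$ and costs $O(1+\xi_G)$.

Let $\lambda^R$ be the expectation of the resulting integer solution. Each group uses at most $4B$ routes, which proves property 1. Property 3 follows from Lemma 3, since a large group implies $C\ge4B$. It remains to prove property 2. Add the given feasible routes and let $x$ be the total flow. As an average of integer solutions of (1), the solution satisfies (C1).

*Short paths.* Consider a path of at most four nodes whose arcs carry flow from a large group. The pickups and deliveries of $Z_1,\dots,Z_4$ form eight *layers*, and every color visits each layer once. The path therefore moves forward in the list and skips no layer.

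At least three layers lie strictly between the two nodes of any request, so the customer nodes of the path belong to distinct requests. If the path contains a depot, it consists of $0$ followed by pickups, or of deliveries followed by $2n+1$. Order its requests with the delivered ones first and the picked-up ones last, each in path order. The corresponding route of Lemma 3 is feasible and contains the path.

In particular, no infeasible arc is used. Two distinct requests of a large group share a color with probability at most $1/B$. So each arc between its customer nodes has flow at most $1/B$, and each pair of nodes carries flow in at most one direction.

*Cuts (C2)–(C4).* Let $S$ be the set of customer nodes of the cut. Since $x(A(S))=|S|-x(\delta^+(S))$, each of these cuts can be written as a valid upper bound with nonnegative coefficients on $A(S)$.

Suppose first that $S$ has at most $2h$ nodes in every large group. Within each such group, the flow on $A(S)$ is at most $\binom{2h}2/B<1$. In each large group, randomly select at most one of these arcs, choosing $e$ with probability $x_e$. Serve the selected arc's two requests by a feasible route containing it, and serve the rest of the group alone. Keep all routes outside the large groups. This random feasible solution has expected flow at least $x_e$ on every $e\in A(S)$. It satisfies the cut, and hence so does $x$. This settles (C2).

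Otherwise, $S$ contains nodes of $h+1$ requests of one large group. Each color among them contributes an arc leaving $S$. The number of these colors is at least $h+1$ minus the number of equally colored pairs. Therefore,
$$x(\delta^+(S))\ge h+1-\binom{h+1}2\Big/B\ge h.$$
This gives (C3) and the tournament inequality. For the second inequality in (C4), at least five nodes of the sequence lie in a large group. At least four of its $l-1$ arcs thus have flow at most $1/8$, and their total flow is below $l-3$.

*Cuts (C5).* Write the left side of (4) as $y_0+\dots+y_l$. Here, $y_0$ is the flow from $S$ to $v_1$, and $y_j$ is the flow from $v_j$ to $T_j\cup\{v_{j+1}\}$, with $v_{l+1}$ omitted. Each term is at most one, so we may assume that all are positive. Choose $v\in S$ with $x_{vv_1}>0$.

Suppose that $v_1$ lies outside the large groups, and thus on a feasible route of value one. Inductively, this route contains $(v,v_1,\dots,v_j)$ and cannot continue into $T_j$. For $j=l$, this contradicts $y_l>0$.

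Hence, $v_1$ lies in a large group. By the short-path property, no flow goes from $v_1$ to $T_1$. So $l\ge2$ and $0<y_1=x_{v_1v_2}\le1/B$. Applying the property to $(v,v_1,v_2,v')$ shows likewise that $y_2\le1/B$. The left side of (4) is at most $l-1+2/B\le l$. Mirror images are treated by following arcs backward. □

**Proof of Proposition 2:** Let $U\ge1$, with $U=O(h^2\Phi_F)$, bound the cost and the number of vehicles in Lemma 6 for all $R$. Put $\mu=\log_2M$ and $V=\lceil U+2\mu\rceil$. If $V>n-\mu$, then $\mathit{OPT}\le8n=O(U+\mu)$ and we are done. Assume $V\le n-\mu$.

Walk from the root of the tree to a leaf, maintaining disjoint *fixed* feasible routes with at most two requests each. The other requests are *free*. At a branching on the number of vehicles, take the child that admits $V$. A branching on $S=\{v,v'\}$ decides whether $v$ and $v'$ are adjacent, because $x(\delta^+(S))=2-x_{vv'}-x_{v'v}$. There are three cases.

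1. One of the nodes lies on a fixed route. Take the child consistent with that route.
2. The nodes belong to two different free requests. If both arcs between them are infeasible, take the nonadjacent child. Otherwise, we have a *choice*: a feasible route on the two requests makes the nodes adjacent, and two single-request routes make them nonadjacent.
3. $S=\{i,i+n\}$ with $i$ free. If a feasible route on $i$ and one other free request separates these nodes, we have a *choice* between that route and serving $i$ alone. Otherwise, take the adjacent child.

At each choice, take a child whose subtree has at most half of the remaining leaves, and fix the corresponding routes. There are at most $\mu$ choices. Each fixes at most two requests.

Let $R$ be the set of free requests at the leaf. Complete the fixed routes to $\lambda^0$ by adding $\lambda^R$, and to $\lambda^1$ by serving each request of $R$ alone. Both solutions satisfy all cuts and avoid infeasible arcs.

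Both also respect every adjacency decision. Only the forced decision in case 3 needs checking. The free set only shrinks, so no route fixed later can separate $i$ from $i+n$. If $i$ remains free, property 3 of Lemma 6 shows that $\lambda^R$ serves it alone.

The vehicle numbers of the two solutions satisfy $V_0\le U+2\mu\le V$ and $V_1\ge n-\mu\ge V$. Some convex combination $(1-\theta)\lambda^0+\theta\lambda^1$ therefore uses exactly $V$ vehicles and is feasible at the leaf. Since $\theta V_1\le V$, its cost is at most
$$U+16\mu+8\theta V_1\le U+16\mu+8V=O(U+\mu).\qquad\square$$

**Proof of Proposition 3:** Write $s=s_{F'}$, and note that $s\ge\nu^{-1/3}\ge n^{-1/3}$. By Propositions 1 and 2, there are absolute constants $c,c'>0$ with
$$\mathbb Ez_{F'}\ge cns,\qquad z_F(h,M)\le c'(h^2\Phi_F+\log_2M).$$

Redrawing one request changes $z_{F'}$ by at most 8: delete it from all routes and serve its replacement alone. It changes $\Phi_F$ by $O(1)$, because at most two class sizes change by one.

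Choose $c_h$ so small that $s_F\le c_hs$ implies $c'h^2\,\mathbb E\Phi_F\le cns/8$. By McDiarmid's inequality,
$$z_{F'}\ge cns/2\qquad\text{and}\qquad c'h^2\Phi_F\le cns/4$$
both hold with probability at least $1-2\exp(-\Omega(ns^2/h^4))$. In that event, $z_F(h,M)\ge z_{F'}$ requires $\log_2M\ge cns/(4c')$. Since $ns^2\ge n^{1/3}$, decreasing $c_h$ if necessary proves the claim. □
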